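\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,natbib}
\usepackage[margin=1.1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\dr}{\mathrm{dr}}
\newcommand{\sumi}{\sum_{i=1}^N}
\newcommand{\cp}{\stackrel{p}{\rightarrow}}
\newtheorem{assumption}{{\sc Assumption}}
\newtheorem{proposition}{{\sc Proposition}}

\begin{document}

\begin{center}
{\Large A One-Unit Proof of Double Robustness in Difference-in-Differences}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\centerline{ABSTRACT}

\noindent The difference-in-differences estimator of Li and Li (2019) is
consistent when either the propensity score or the control outcome means are
consistently estimated. We prove this theorem with two displayed formulas, each
about a single unit. The first is the classical product formula for the bias. The
second uses the symmetry of the sample to bound the total effect of fitting the
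models by its effect on one unit. It replaces the uniform approximation step of
the usual arguments. The proof needs no separation into cases, no prior
identification result, no Taylor expansion and no uniform law of large numbers. We
make the regularity conditions explicit, check them for logistic and negative
binomial models, and show that the integrability condition cannot be omitted.

\medskip
\noindent KEY WORDS: Causal inference; difference-in-differences; double
robustness; exchangeability

\section{Introduction}

Difference-in-differences (DID) recovers the effect of a treatment on the treated
by borrowing the time trend of a control group. When trends are comparable only
given covariates, the analyst can model the control outcomes or reweight the
controls by the propensity score \citep{Abadie2005}. In the tradition of
\citet{Robins1994} and \citet{Bang2005}, \citet{Li2019} combined the two
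strategies. Their main theorem, Proposition 1, says that one correct model is
enough for consistency. \citet{SZ2020} obtained this property for a closely
related estimator with normalized weights.

A proof of the theorem has two tasks. It must show that the estimator is correctly
centered when the fitted models are replaced by their limits. It must also justify
that replacement, although the models are fitted to the same data that are being
averaged. The first task has a short known solution, which we use. The second is
usually either left to the reader or handled by controlling the error uniformly
over the values that the fitted parameters might take.

In this paper we show that such uniform approximation is unnecessary. The summands
of the estimator are dependent, but they all have the same distribution. The
expected absolute error of their average is therefore at most that of the first
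summand, to which dominated convergence applies directly. Reducing an average to
one unit by symmetry is an old device in nonparametric regression
\citep{Stone1977}. Its closest use that we know of is by \citet{Lin2022}, who
assume permutation invariance to study the double robustness of imputation
estimators. Their theorem still asks for uniform convergence of the outcome
regression. Our contribution is to apply the device to the whole summand, after
which the model parameters play no part in the proof.

Section \ref{sec:did} gives the setting, reviews the extant proofs and states the
theorem. Section \ref{sec:app} examines the regularity conditions in specific
models, and Section \ref{sec:dis} discusses the scope of the argument. The
propositions are proved in the Appendix.

\section{Double Robustness in Difference-in-Differences}\label{sec:did}

\subsection{Causal Estimands}

We follow the notation of \citet{Li2019}. Unit $i=1,\ldots,N$ has covariates
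$\bfX_i$, a group label $G_i\in\{0,1\}$, and integrable potential outcomes
$Y_{iT}(0)$ and $Y_{iT}(1)$ in periods $T=t,t+1$. Only group $1$ is treated, and
only in period $t+1$. Thus we observe $Y_{it}=Y_{it}(0)$ and
$Y_{i,t+1}=Y_{i,t+1}(G_i)$. The records $\Z_i=(Y_{it},Y_{i,t+1},G_i,\bfX_i)$ are
independent and identically distributed, with $\pi=\Pr(G_i=1)>0$. We drop the
index $i$ for a generic unit, and often drop the argument $\bfX$ of a function. Let
\[
\theta_1=\E[Y_{t+1}(1)\mid G=1],\qquad \theta_0=\E[Y_{t+1}(0)\mid G=1].
\]
The estimands are the difference $\theta_1-\theta_0$ and, when $\theta_0\neq0$,
the ratio $\theta_1/\theta_0$. The treated sample mean of $Y_{t+1}$ converges to
$\theta_1$ by the law of large numbers, so only $\theta_0$ needs attention.

\subsection{Assumptions}

Write $e(\bfX)=\Pr(G=1\mid\bfX)$ for the propensity score and
$\Delta=Y_{t+1}(0)-Y_t(0)$ for the untreated trend. The control means and their
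difference are
\[
\mu(\bfX)=\E[Y_t\mid\bfX,G=0],\qquad \nu(\bfX)=\E[Y_{t+1}\mid\bfX,G=0],\qquad
m=\nu-\mu .
\]
By definition, $m$ is the conditional mean of $\Delta$ among controls. Parallel
trend says that the treated have the same conditional mean. The causal assumptions
of \citet{Li2019} can therefore be written as follows.

\begin{assumption}\label{asp:pt}
(Weak Overlap and Parallel Trend) Almost surely, $e(\bfX)<1$ and
$\E[\Delta\mid\bfX,G]=m(\bfX)$.
\end{assumption}

\subsection{The Estimator and Extant Proofs}\label{sec:extant}

Let $\hat e_i<1$, $\hat\mu_i$ and $\hat\nu_i$ be the fitted values of $e$, $\mu$
and $\nu$ for unit $i$. Put $\hat w_i=\hat e_i/(1-\hat e_i)$ and
$\hat m_i=\hat\nu_i-\hat\mu_i$. The estimator in equation (11) of \citet{Li2019}
is
\begin{equation}\label{eq:dr}
\hat\theta_0^{\dr}=\frac{\sumi\hat S_i}{\sumi G_i},\qquad
\hat S_i=G_i(Y_{it}+\hat m_i)+(1-G_i)\,\hat w_i\,(Y_{i,t+1}-Y_{it}-\hat m_i).
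\end{equation}

The original proof writes \eqref{eq:dr} in two ways, as a corrected weighting
estimator and as a corrected regression estimator. In each of two cases it shows
that one correction vanishes. It then invokes the consistency of the remaining
estimator, which rests on the weighting formula of \citet{Abadie2005} or on a
regression identification formula. The replacement of fitted parameters by their
limits is left to regularity conditions. \citet{SZ2020} also argue by cases, and
they treat the fitted parameters through an asymptotic expansion.

The shortest complete proof that we can assemble from the literature has two
parts. First, one subtracts the potential outcome from the summand
\citep{Lunceford2004} and finds that the bias is a product of the two model errors
(\citealp[Chapters 12--13]{Ding2024}; \citealp{Kennedy2022}). Formula
\eqref{eq:bias} below is this calculation for $\Delta$, and we claim no novelty
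for it. Second, one proves a law of large numbers for averages with an estimated
parameter, such as Lemma 4.3 of \citet{Newey1994}. This requires constructing
deterministic shrinking balls that contain the estimate with high probability,
taking the supremum of each summand's error over those balls, and showing that the
suprema tend to zero. Dominated convergence and Markov's inequality then finish
the argument. Our proof keeps only this last step. It also avoids the empirical
process conditions or sample splitting that usually take the place of that lemma
for nonparametric fits \citep{Kennedy2022}.

\subsection{Double-Robust Consistency}\label{sec:main}

\citet{Li2019} assume that the parameter estimates converge, whether or not the
models are correct. They indicate their other regularity conditions only by
example, mentioning smoothness and bounded moments. We use the following explicit
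conditions.

\begin{assumption}\label{asp:reg}
(Regularity)
\begin{enumerate}
\item[(a)] Relabeling the units does not change the joint distribution of
$(\Z_i,\hat e_i,\hat m_i)_{i\le N}$.
\item[(b)] For the first unit, $\hat e_1\cp e^*(\bfX_1)$ and
$\hat m_1\cp m^*(\bfX_1)$, for some nonrandom functions $e^*<1$ and $m^*$.
\item[(c)] For some $M\geq 0$ with $\E[M(\Z)]<\infty$, the event
$A_N=\{|\hat S_i|\le M(\Z_i)\text{ for all }i\le N\}$ has probability tending to
one.
\end{enumerate}
\end{assumption}

These conditions cover the original parametric setting. There the fitted values
are $e(\bfX_i;\hat\alpha)$, $\mu(\bfX_i;\hat\beta)$ and $\nu(\bfX_i;\hat\gamma)$,
and $\hat\eta=(\hat\alpha,\hat\beta,\hat\gamma)\cp\eta^*$. Part (a) holds because
maximum likelihood ignores the order of the units. If some other estimator
$\hat\eta$ depends on the order, we may compute it from a randomly shuffled
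sample, which gives (a) and changes the distribution of neither $\hat\eta$ nor
$\hat\theta_0^{\dr}$. Part (b) holds because the models are continuous at
$\eta^*$. Part (c) follows from the standard moment condition, namely that the
summand is bounded in absolute value by an integrable $M(\Z)$ for $\eta$ in a
neighborhood $U$ of $\eta^*$, because then $A_N\supseteq\{\hat\eta\in U\}$.
Continuity and this moment condition are also the hypotheses of the lemma of
\citet{Newey1994}, so the shorter proof costs no additional assumption.

\begin{proposition}\label{prop:dr}
\emph{\citep{Li2019}} Let Assumptions \ref{asp:pt} and \ref{asp:reg} hold. If
$e^*(\bfX)=e(\bfX)$ almost surely or $m^*(\bfX)=m(\bfX)$ almost surely, then
$\hat\theta_0^{\dr}\cp\theta_0$ as $N\to\infty$.
\end{proposition}

A consistent propensity score gives $e^*=e$, and consistent estimates of both
$\mu$ and $\nu$ give $m^*=m$. These are the two alternatives of the original
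theorem. Consistency for $\theta_1-\theta_0$ and $\theta_1/\theta_0$ follows by
continuity. The proposition does not require parametric models, finite variances,
convergence rates, or a propensity score bounded away from one.

\section{Application to Specific Working Models}\label{sec:app}

This section looks more closely at Assumption \ref{asp:reg}(c). The proof of
Proposition \ref{prop:dr} does not depend on it.

\subsection{Logistic and Negative Binomial Models}

Suppose that $\hat\eta\cp\eta^*$, the covariates lie in a compact set, and the
working models are jointly continuous in the covariates and the parameter, with
working propensity score below one. The weights and predicted trends are then
bounded near $\eta^*$. Hence (c) holds with $M=C(1+|Y_t|+|Y_{t+1}|)$ for a
constant $C$.

The models used by \citet{Li2019} also allow unbounded covariates. Their logistic
odds and negative binomial means are exponentials of linear functions of a
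regressor vector $H=h(\bfX)$. Suppose that $\E\|H\|^2<\infty$ and that
$\hat\eta-\eta^*=O_p(N^{-1/2})$, the usual rate for maximum likelihood
\citep{White1982}. For every $\epsilon>0$,
\[
\Pr\Big(\max_{i\le N}\|H_i\|>\epsilon\sqrt N\Big)\le
N\Pr(\|H\|^2>\epsilon^2N)\to0 .
\]
So $\|\hat\eta-\eta^*\|\max_i\|H_i\|\cp0$. With probability tending to one, every
$\hat w_i$, $\hat\mu_i$ and $\hat\nu_i$ is then at most twice its limit
$w^*(\bfX_i)$, $\mu^*(\bfX_i)$ or $\nu^*(\bfX_i)$. Thus (c) holds as soon as
\[
M=4\{G+(1-G)w^*\}\,(|Y_t|+|Y_{t+1}|+\mu^*+\nu^*)
\]
is integrable. This asks only that the individual terms averaged in \eqref{eq:dr}
have finite means at the limiting parameter.

\subsection{The Need for Integrability}

Smooth models and finite moments of the data do not by themselves control the
weights. The next result shows that any precise version of the original regularity
conditions must restrict the size of the summands in some way, as (c) does.

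\begin{proposition}\label{prop:ex}
There is an example in which Assumptions \ref{asp:pt}, \ref{asp:reg}(a) and
\ref{asp:reg}(b) hold, the data have moments of all orders, the working models are
smooth and fitted by maximum likelihood, and both outcome models are correct, yet
$|\hat\theta_0^{\dr}|\cp\infty$.
\end{proposition}

\section{Discussion}\label{sec:dis}

Double robustness in DID follows from two facts about one unit. Its limiting
summand has mean $\pi\theta_0$, and its fitted summand approaches that limit.
Symmetry carries the second fact to the whole sample. Since this step uses the form
of the summand only through its continuity, it applies equally to other plug-in
averages.

The argument has two limitations. First, Assumption \ref{asp:reg}(b) concerns the
fitted value at a unit that was used in the fit. It is immediate for continuous
parametric models, but it can fail for a flexible learner that interpolates the
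data. Second, the triangle inequality discards cancellation between units, so the
argument gives consistency but not a limiting distribution. In particular, we do
not revisit the variance comparison in Proposition 2 of \citet{Li2019}.

\section*{Appendix}

\subsection*{Proof of Proposition \ref{prop:dr}}

Put $w^*=e^*/(1-e^*)$, and define $S_i$ as $\hat S_i$ with $w^*(\bfX_i)$ and
$m^*(\bfX_i)$ in place of $\hat w_i$ and $\hat m_i$. The $S_i$ are independent and
identically distributed. By Assumption \ref{asp:reg}(b), $\hat S_1\cp S_1$. Part
(c) then gives $|S_1|\le M(\Z_1)$ almost surely, so $S_1$ is integrable.

Substituting $G=1$ and $G=0$ shows that
$S-GY_{t+1}(0)=\{G-(1-G)w^*\}(m^*-\Delta)$. Take expectations. By Assumption
\ref{asp:pt}, conditioning on $(\bfX,G)$ replaces $\Delta$ by $m$, and
conditioning on $\bfX$ then replaces $G$ by $e$. Hence
\begin{equation}\label{eq:bias}
\E[S]-\pi\theta_0=\E\big[\{e-(1-e)w^*\}(m^*-m)\big]=0,
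\end{equation}
because one of the two factors vanishes by hypothesis.

By part (a), the variables $\mathbf 1_{A_N}|\hat S_i-S_i|$, $i\le N$, have the
same distribution. The first of them tends to zero in probability and is at most
$2M(\Z_1)$. The triangle inequality and dominated convergence give
\begin{equation}\label{eq:sym}
\E\Big[\mathbf 1_{A_N}\Big|\frac1N\sumi(\hat S_i-S_i)\Big|\Big]
\le\E\big[\mathbf 1_{A_N}|\hat S_1-S_1|\big]\to0 .
\end{equation}
Since $\Pr(A_N)\to1$, Markov's inequality yields
$N^{-1}\sumi\hat S_i=N^{-1}\sumi S_i+o_p(1)$. The law of large numbers for $S_i$
and $G_i$ now gives $\hat\theta_0^{\dr}\cp\E[S]/\pi=\theta_0$. \hfill$\square$

\subsection*{Proof of Proposition \ref{prop:ex}}

Let $G\sim\text{Bernoulli}(1/2)$ and $\log X\mid G\sim\text{Normal}(G,1)$. Let
$Y_t(0)$ and $Y_{t+1}(0)$ be independent standard normal variables, independent of
$(G,X)$, and let treatment have no effect. Then $0<e<1$, Assumption \ref{asp:pt}
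holds, and all moments are finite. Fit normal models with constant means to the
control outcomes. These models are correct, and $\hat m_i$ is the control average
of $\Delta$. Fit the incorrect model $\text{logit}\,e=a+bX$ to the group labels.

The expected logistic log-likelihood is finite and strictly concave. It is at most
$-\E[\min(e,1-e)\,|a+bX|]$, which tends to $-\infty$ as $\|(a,b)\|\to\infty$, so
it has a unique maximizer $(a^*,b^*)$. If concave random functions on
$\mathbb R^d$ converge pointwise in probability to a function with a unique
maximizer, then their maximizers exist with probability tending to one and
converge to it in probability \citep[Theorem 2.7]{Newey1994}. Thus
$(\hat a,\hat b)\cp(a^*,b^*)$, and Assumptions \ref{asp:reg}(a) and (b) hold. The
population score equations give
$\text{Cov}\{X,e^*(X)\}=\text{Cov}(X,G)>0$, which forces $b^*>0$.

Let $N_1$ and $N_0$ be the group sizes. Let $\bar w$, $\hat w_{\min}$ and
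$\hat w_{\max}$ be the mean, minimum and maximum of the control weights
$\hat w_i=\exp(\hat a+\hat bX_i)$. Equation \eqref{eq:dr} becomes
\[
\hat\theta_0^{\dr}=\frac1{N_1}\sum_{i:G_i=1}Y_{it}
+\sum_{i:G_i=0}\Big(\frac1{N_0}+\frac{\hat w_i-\bar w}{N_1}\Big)\Delta_i .
\]
Given all the $(G_i,X_i)$, this is normal with mean zero and variance
\[
\frac1{N_1}+\frac2{N_0}+\frac2{N_1^2}\sum_{i:G_i=0}(\hat w_i-\bar w)^2
\;\ge\;\frac{(\hat w_{\max}-\hat w_{\min})^2}{N^2}.
\]
With probability tending to one, some control has $X_i\le1$ and another has
$X_i\ge(\log N)^2$. The latter holds because
$N\Pr(G=0,\ \log X\ge2\log\log N)\to\infty$. As $b^*>0$, we obtain
$\hat w_{\min}=O_p(1)$ and $\hat w_{\max}/N\cp\infty$. The conditional variance
therefore diverges in probability, and so does $|\hat\theta_0^{\dr}|$.
\hfill$\square$

\end{document}
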